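# HOW FAST DOES PSEUDO-LABELING LEARN EACH FEATURE? A HIERARCHY OF ODD ITERATED LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory explains FixMatch's advantage over Pseudo-Labeling through the small residuals that confident predictions leave for further feature learning. It compares the methods on one population during a short time interval. We ask how much these residuals eventually teach each feature, and we determine the exact growth laws in the same two-layer ReLU model. On every finite population without conflicting patches, each feature strength either converges or is asymptotic to a constant times a power of one of $\log t$, $\log\log\log t$, $\log\log\log\log\log t$, and so on. Only odd iterates occur. The iterate and the power are computed from the finally selected samples by repeatedly taking a nucleolus, the lexicographically balanced allocation of game theory. Every odd iterate and every rational power in $(0,1]$ occurs under Pseudo-Labeling on some connected binary population. On all such populations, FixMatch learns every feature at rate $\log t$. The powers of $\log t$ also remain valid with incorrect pseudo-labels, and for two-layer diagonal linear networks on arbitrary separable data. There they describe coordinates that vanish from the maximum-margin limit.

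## 1 INTRODUCTION

Pseudo-Labeling trains a classifier on its own confident predictions (Lee, 2013). FixMatch fits these predictions on strongly augmented inputs (Sohn et al., 2020). Anonymous (2027) compares the two methods in a network whose feature pathways are shared between samples. Learning one pathway makes further samples confident, and those samples then train other pathways. Under explicit conditions, FixMatch activates a pathway that Pseudo-Labeling has not yet reached. The verified instance covers training times in $[0.45,0.48]$.

This explanation leaves a quantitative question open. A small residual is still positive, and training may continue indefinitely. **At what rate does each pathway eventually grow, and how can that rate be read from the pattern of feature cooccurrence?** Maximum-margin theory answers this only for the largest pathways. It assigns normalized weight zero to the others, whether they remain bounded or diverge. Yet these pathways decide the prediction whenever the dominant features are absent from a test input.

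Our starting point is that training distributes residuals among samples, and each pathway grows exponentially in the residual it accumulates. A pathway that receives too much suppresses the residuals of its own samples. We show that this competition balances the pathways lexicographically. Those that receive no share then compete in the same way, on a clock that is slower by two logarithms.

We make three contributions.

First, for arbitrary separable training data, we identify every pathway that grows as a positive power of $\log t$ and determine that power. We assume no genericity and no uniqueness of a maximum-margin solution.

Second, for populations without conflicting patches, we classify all remaining pathways. This includes a finite procedure that decides which pathways stay bounded.

Finally, we compare the two training views. FixMatch equalizes all rates on connected binary populations, whereas Pseudo-Labeling realizes every odd iterate and every rational power in $(0,1]$. For cooccurrence graphs, its exponents are ratios of neighborhood sizes.

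## 2 Related Works

**Feature Learning in Self-Training.** Wei et al. (2021) analyze minimizers of self-training objectives under expansion. Li et al. (2025) show that FixMatch learns features that supervised training misses on multi-view data. Pezeshki et al. (2021) study gradient starvation, in which one feature suppresses another. The closest work is Anonymous (2027), from which we take the network and its reduced equations. We study these equations on arbitrary finite populations over an infinite horizon.

**Implicit Bias Beyond the Limiting Direction.** Gradient flow on homogeneous networks approaches stationary points of a margin problem (Lyu & Li, 2020). For two-layer diagonal networks, the relevant margin is the $\ell_1$ margin (Moroshko et al., 2020; Pesme et al., 2024). Jacobs & Montúfar (2026) obtain limiting directions and overall growth rates for mirror flow in homogeneous networks. These statements do not give the rates of coordinates outside the limiting support.

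We use the time change from primal–dual analyses (Ji & Telgarsky, 2021; Pesme et al., 2024). When the dual solution is unique, that approach already suggests our first-level exponents. Cooccurrence data lack this uniqueness even for a path with two edges. For linear predictors, Soudry et al. (2018, Theorem 13) obtain iterated-logarithm corrections by recursing on degenerate support vectors. Their recursion is the closest precedent for ours. Their logarithms appear to the first power, whereas a trainable second layer produces fractional powers and skips every even iterate.

**Lexicographic Balance.** The nucleolus is due to Schmeidler (1969), and we use the general form of Potters & Tijs (1992). Minimizers of exponential penalties are known to approach lexicographic optima (Cominetti & San Martín, 1994; Rosset et al., 2004; Nacson et al., 2019). Abernethy et al. (2024) extend this to exponentially accurate near-minimizers. We instead follow a training trajectory, which cannot withdraw residual that it has already assigned. The graph decomposition in Section 3.4 is known from resource allocation (Bogomolnaia & Moulin, 2004; Wu & Zhang, 2007).

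## 3 A THEORY OF FEATURE GROWTH RATES

### 3.1 A SHARED NETWORK AND ITS FINAL SELECTION

Following Anonymous (2027), we give each pathway $j\in[n]$ two input patches $\mathsf x_j^\pm\in\mathbb R^2$ and use the logit

$$f(\mathsf x)=\sum_{j=1}^n\Big(a_j^+[\langle w_j^+,\mathsf x_j^+\rangle]_+-a_j^-[\langle w_j^-,\mathsf x_j^-\rangle]_+\Big).$$

The two channels start with equal parameters satisfying $w_{j,1}+w_{j,2}=\sqrt2a_j>0$. The *strength* of pathway $j$ is $\beta_j=a_j(w_{j,1}+w_{j,2})$.

The population consists of finitely many class-balanced groups of positive mass. A group has a nonzero *profile* $x\in\mathbb R^n$. Its $j$th patch is $|x_j|(1,1)^\top$, placed in the true-class channel if $x_j>0$ and in the opposite channel if $x_j<0$. Its true-label margin is therefore $\langle x,\beta\rangle$. A population is *conflict-free* if all profiles are nonnegative, and *binary* if they lie in $\{0,1\}^n$. It is *connected* if their supports form a connected hypergraph on $[n]$. At least one group is labeled. Labeled groups have nonnegative profiles and also belong to the unlabeled pool.

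A group is selected when $|\langle x,\beta\rangle|\ge\kappa$, where $\kappa>0$. Each labeled group supplies the *training row* $x$. Under Pseudo-Labeling, each selected group supplies the row $\operatorname{sign}(\langle x,\beta\rangle)x$. FixMatch retains each patch independently with a probability in $(0,1)$, so it supplies all nonzero masked copies of that row. Let $X$ be the matrix of training rows $x_e$, $e\in E$. Gradient flow on the logistic loss $\ell(m)=\log(1+e^{-m})$ gives

$$\dot\beta_j=\beta_jg_j,\qquad g=\sum_{e\in E}\pi_e\,r(\langle x_e,\beta\rangle)\,x_e,\qquad r(m)=\frac1{1+e^m}.\tag{1}$$

The weights $\pi_e>0$ collect masses, loss weights and mask probabilities (Appendix C.1). Selections are refreshed periodically, with any fixed positive period. For conflict-free populations, they may also be refreshed continuously.

**Proposition 1 (Selection becomes final).** *The matrix $X$ is constant after a finite time for both methods on conflict-free populations, and for Pseudo-Labeling on every population. The final matrix satisfies $Xb>0$ for some $b\ge0$.*

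Appendix C.2 gives the proof. From now on, $X$ denotes this final matrix.

Anonymous (2027) evaluates pathway $j$ on a single-patch sample with margin $\frac12[\beta_j-\sqrt{\kappa\beta_j/2}]_+$. That paper keeps such samples in the pool and proves that they remain unselected during its interval. Because our horizon is infinite, we hold them out as test data. Their margin is asymptotic to $\beta_j/2$ whenever $\beta_j\to\infty$.

### 3.2 FROM RESIDUAL SHARES TO GROWTH EXPONENTS

Let $\Delta(E)$ be the probability simplex on the rows. A mixture $q\in\Delta(E)$ places the *load* $X^\top q$ on the pathways. The *nucleolus* of a polytope is the point whose coordinates, sorted in decreasing order, are lexicographically smallest. It minimizes the largest coordinate, then the second largest, and so on. It exists and is unique (Abernethy et al., 2024, Theorems 1–2). A sequence of linear programs computes it, so it is rational for rational polytopes.

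**Theorem 2 (Powers of $\log t$).** *Let $X$ be any real matrix with $Xb>0$ for some $b\ge0$, and let $\theta$ be the nucleolus of $X^\top\Delta(E)$. Then $\theta_{\max}=\max_j\theta_j>0$. For every positive solution of (1), there are constants $c_j>0$ such that*

$$\beta_j(t)\sim c_j(\log t)^{\theta_j/\theta_{\max}}\quad\text{if }\theta_j>0,\qquad \beta_j(t)=O(\log\log t)\quad\text{if }\theta_j\le0.$$

The theorem also covers the diagonal linear network $w=w_+^2-w_-^2$ on any separable dataset, from any initialization with nonzero entries. If $A$ is the label-signed data matrix, then $(w_+^2,w_-^2)$ solves (1) with $X=(A,-A)$.

### 3.3 THE REMAINING PATHWAYS

Now suppose $X\ge0$. Start with $Q_1=\Delta(E)$ and $Z_1=[n]$. While $Q_p$ is nonempty, perform stage $p$:

1. Let $\theta^p$ be the nucleolus of $\{(X^\top q)_{Z_p}:q\in Q_p\}$, and let $J^p$ be its support. Give each $j\in J^p$ the *level* $p$ and the *exponent* $\rho_j=\theta_j^p/\theta^p_{\max}$.
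2. Let $S^p$ be the set of rows used by at least one $q\in Q_p$ whose load on $Z_p$ is $\theta^p$.
3. Put $Z_{p+1}=Z_p\setminus J^p$. Keep the mixtures that preserve the positive loads, and condition them on avoiding $S^p$:

$$Q_{p+1}=\big\{q(\,\cdot\mid E\setminus S^p):\ q\in Q_p,\ (X^\top q)_{J^p}=\theta^p_{J^p},\ q(S^p)<1\big\}.\tag{2}$$

Write $\log^{(k)}$ for the $k$-fold logarithm.

**Theorem 3 (Complete classification).** *Let $X\ge0$ have no zero row. The procedure stops after at most $n$ stages. For every positive solution of (1), a pathway of level $p$ satisfies*

$$\beta_j(t)\sim c_j\big(\log^{(2p-1)}t\big)^{\rho_j}\qquad\text{for some }c_j>0.$$

*Every pathway that receives no level converges to a finite positive limit.*

Thus the masses, threshold and initial strengths affect levels and exponents only through the identity of the final rows.

**Why the classification holds.** Measure time by the accumulated residual $s$. Residuals concentrate on rows of nearly minimal margin, and Appendix A shows that this forces $\log\beta_j-\theta_js$ to converge whenever $\theta_j>0$. Margins then grow exponentially in $s$, so $s\asymp\log\log t$. Appendix B shows that these pathways act on the others only through linear constraints on the residual mixture. The remaining pathways follow a flow of the same type on $Q_2$, with $s$ in place of $t$. Each repetition adds two logarithms.

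### 3.4 COMPARING THE TWO TRAINING VIEWS

**Corollary 4 (The possible rates).** *On every connected binary population, FixMatch eventually selects all groups and has $\beta_j(t)\sim\log t$ for every $j$. For every $p\ge1$ and rational $\rho\in(0,1]$, there is a connected binary population on which Pseudo-Labeling also selects all groups, with correct labels, but has $\beta_j(t)\sim c(\log^{(2p-1)}t)^\rho$ for some $j$.*

As $M\to\infty$, FixMatch reaches test margin $M$ on that pathway in time $e^{(2+o(1))M}$. Pseudo-Labeling needs a tower of $2p-1$ exponentials applied to $\Theta(M^{1/\rho})$. The final selections and their precision are identical, so this gap comes entirely from the training view.

Suppose next that the profiles are the indicators of the edges of a connected graph on $[n]$. Write $N(I)$ for the neighborhood of a vertex set $I$.

**Corollary 5 (Cooccurrence graphs).** *Pseudo-Labeling eventually selects every edge, and $\beta_j(t)\sim c_j(\log t)^{\rho_j}$ with $\rho_j>0$ for every $j$. To obtain the exponents, choose a nonempty independent set $I$ minimizing $|N(I)|/|I|$ in the remaining graph.*

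- *If the ratio is below one, assign it to $I$, assign $1$ to $N(I)$, delete both sets and repeat.*
- *Otherwise, assign $1$ to all remaining vertices.*

*All exponents equal one exactly when the graph has a fractional perfect matching.*

On graphs, Pseudo-Labeling therefore always catches up in classification error on the single-patch tests. It matches the order of all of FixMatch's test margins exactly when a fractional perfect matching exists. Appendices C.3–C.4 prove the corollaries.

## 4 Examples

Table 1 applies the theorems to small sets of final rows. A set denotes its indicator row.

Table 1: Orders of growth under Pseudo-Labeling. Unlisted pathways have order $\log t$.

| Final training rows | Slower pathways |
|---|---|
| $\{0,\mathrm{sp}\},\{0,1\},\{0,2\},\{1,3\}$ | $\beta_2,\beta_{\mathrm{sp}}\asymp\sqrt{\log t}$ |
| The same, plus the row $\mathbf 1_{\mathrm{sp}}-\mathbf 1_0$ | $\beta_0,\beta_3\asymp\sqrt{\log t}$ |
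| $\{1\},\{1,2\},\{1,2,3\}$ | $\beta_2\asymp\log^{(3)}t,\ \beta_3\asymp\log^{(5)}t$ |
| $\{1,2\},\{3,4\},\{1,4,5\}$ | $\beta_5$ is bounded |
| The same, plus $\{2,3\}$ | $\beta_5\asymp\log^{(3)}t$ |

**Learning order does not determine the final rate.** The first line is the tree of Anonymous (2027) without its error groups, where $\mathrm{sp}$ is the spurious pathway. Pathway 3 is the delayed pathway in that paper. It eventually attains the full rate, while pathway 2 falls behind.

**One retained error group changes the exponents.** The second line retains that paper's initial error group with its incorrect label. The loads on $\mathrm{sp},1,2$ sum to one. When each equals $1/3$, the loads on $0,3$ sum to at least $1/3$. Both equal $1/6$ if the error row and $\{0,2\}$ have weight $1/3$ and the rows $\{0,1\},\{1,3\}$ have weight $1/6$. A retained error group of any positive mass thus exchanges the exponents of the root and the spurious pathway.

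**Boundedness is not a local property.** In the last two lines, the group $\{2,3\}$ decides whether pathway 5 diverges. It shares no pathway with the only group containing 5.

## 5 Conclusion

In this model, the residuals left by Pseudo-Labeling produce a discrete hierarchy of growth laws governed by an iterated nucleolus. Strong views collapse the hierarchy on connected binary populations. Our results are asymptotic and use the symmetric, balanced initialization of the original model. They do not estimate when the rates become visible in practical training. With conflicting patches, we determine the first level and only bound the remaining pathways.

## A Lexicographic Balance Along a Trajectory

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and subvectors are padded with zeros when needed. The positive constants $C,c,\eta$ do not depend on time and may change between lines. Time-dependent estimates are asserted for sufficiently large times.

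We use Hoffman's bound (Hoffman, 1952). For each matrix $M$, there is $C_M$ such that $\operatorname{dist}(x,\{y:My\le b\})\le C_M\|(Mx-b)_+\|$ for all $x$ and all $b$ for which this set is nonempty.

**Lemma 6.** *Let $P\subset\mathbb R^n$ be a polytope with nucleolus $\theta$ and $\theta_{\max}>0$. Put $J=\{j:\theta_j>0\}$ and $h(b)=\min_{v\in P}\langle b,v\rangle$. Suppose $u:[0,\infty)\to\mathbb R^n$ is $C^1$, $\beta=e^u$ coordinatewise, and*

$$u'\in P,\qquad\langle\beta,u'\rangle\le h(\beta)+C_0.$$

*Then:*

*(a) For $j\in J$, $u_j(s)-\theta_js$ converges, with error $O(e^{-\eta s})$.*

*(b) For $j\notin J$, $\beta_j(s)=O(s)$.*

*(c) $h(\beta)\sim\langle\beta,\theta\rangle\sim\gamma e^{\theta_{\max}s}$ for some $\gamma>0$.*

*(d) $\int_s^{s+1}\langle\beta_J,u'-\theta\rangle\ge-Ce^{-\eta s}$.*

The following subsections prove the lemma.

### A.1 Cones and projections

Let $\vartheta_1>\dots>\vartheta_L$ be the positive values of $\theta$. Put $\vartheta_{L+1}=0$ and $\eta_0=\min_{k\le L}(\vartheta_k-\vartheta_{k+1})$. Let $B_k=\{j:\theta_j=\vartheta_k\}$, $J_k=B_1\cup\dots\cup B_k$ and $J_0=\emptyset$. Define

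$$z=u-s\theta,\qquad G=\langle\beta,\theta\rangle-h(\beta)\ge0,\qquad R_k=\sum_{j\notin J_k}\beta_j.$$

The hypothesis says that $\langle\beta,z'\rangle\le-G+C_0$. Consider the polyhedral cone

$$K_k=\{b\ge0:\ \operatorname{supp}b\subseteq J_k,\ \langle b,v-\theta\rangle\ge0\text{ for all }v\in P\}.$$

For each $b\in K_k$, the function $\langle b,z\rangle$ is nondecreasing.

The cone $K_k$ contains a vector positive on all of $J_k$, as in the criterion of Kohlberg (1971). Otherwise, Farkas' lemma gives $v\in P$ with $v_{J_k}\le\theta_{J_k}$ and $v_{J_k}\ne\theta_{J_k}$. After a small step from $\theta$ toward $v$, the coordinates in $J_k$ are still the largest. The sorted vector has then decreased lexicographically, a contradiction.

For a given $k$, let $\hat\beta$ be the unique minimizer in

$$V_k=\min_{b\in K_k}\sum_{j\in J_k}\Big(b_j\log\frac{b_j}{\beta_j}-b_j+\beta_j\Big).$$

It is positive on $J_k$, since each summand has slope $-\infty$ at zero. Put $\delta_j=\log(\hat\beta_j/\beta_j)$ on $J_k$. Optimality gives $\langle b,\delta\rangle\ge0$ for $b\in K_k$, and $\langle\hat\beta,\delta\rangle=0$. The $j$th summand of $V_k$ is $\beta_j(\delta_je^{\delta_j}-e^{\delta_j}+1)$, so

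$$c\sum_{j\in J_k}\beta_j\min(\delta_j^2,1)\le V_k\le\|\delta\|\,\|\beta_{J_k}-\hat\beta\|.\tag{3}$$

We also have

$$\|\beta_{J_k}-\hat\beta\|\le C(G+R_k).\tag{4}$$

To prove this, add to the inequalities defining $K_k$ the requirement that each $b_j$, $j\in J_k$, lie between $\beta_j$ and $\hat\beta_j$. The only solution is $\hat\beta$, because every other point of this box has a smaller objective. The vector $\beta_{J_k}$ lies in the box and violates each cone inequality by at most $G+CR_k$. The constraint matrix does not depend on time, so Hoffman's bound gives (4). Stewart (1989) proves a related uniform bound for weighted least-squares projections.

Set $\Gamma_k=\langle\beta_{J_k}-\hat\beta,\theta\rangle$ and $W_k=V_k+R_k$, with $V_0=\Gamma_0=0$. The envelope theorem gives $V_k'=\langle\beta_{J_k}-\hat\beta,u'\rangle$. Since $\langle\hat\beta,z'\rangle\ge0$,

$$V_k'\le\Gamma_k+\langle\beta_{J_k},z'\rangle,\tag{5}$$

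$$W_k'\le\Gamma_k+\sum_{j\notin J_k}\theta_j\beta_j-G+C_0.\tag{6}$$

### A.2 Separating the blocks

We prove the following statement by induction on $k\le L$:

$$z_{J_k}\text{ is bounded},\qquad\max(\Gamma_k,V_k)\le Ce^{-\eta s}(G+R_k).\tag{7}$$

It is trivial for $k=0$. Assume it for $k-1$.

**The next block has the predicted order.** Let $Y_k=e^{-\vartheta_ks}W_{k-1}$. We have $\sum_{j\notin J_{k-1}}\theta_j\beta_j\le\vartheta_kR_{k-1}-\eta_0R_k$. Hence (6) for $k-1$ gives

$$Y_k'\le Ce^{-\eta s}(Y_k+1)-e^{-\vartheta_ks}\big(G/2+\eta_0R_k\big).$$

Grönwall's inequality shows that $Y_k$ is bounded. Integrating then gives

$$Y_k(s_1)\le Y_k(s)+Ce^{-\eta s}\quad(s_1\ge s),\qquad\int^\infty e^{-\vartheta_ks}(G+R_k)\,ds<\infty.\tag{8}$$

In particular, $z$ is bounded above on $B_k$. Since $\langle b,z\rangle$ is nondecreasing for some $b\in K_k$ positive on $J_k$, it is also bounded below there. Thus $\beta_j\asymp e^{\theta_js}$ on $J_k$.

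**Bounding $\Gamma_k$.** Fix nonzero generators $b^i$ of $K_k$, and let $\lambda_i=\min\{\theta_j:b_j^i>0\}$. Write $\hat\beta=\sum_i\nu_ib^i$ with $\nu_i\ge0$. The optimality conditions imply $\nu_i\langle b^i,\delta\rangle=0$ for each $i$. Therefore

$$\sum_j\theta_j\hat\beta_j\delta_j=\sum_{i,j}\nu_ib_j^i(\theta_j-\lambda_i)\delta_j.$$

Suppose $\|\delta\|\le1$. Then $\hat\beta_j\asymp e^{\theta_js}$, so $\nu_i\le Ce^{\lambda_is}$. Every nonzero term on the right has $\lambda_i\le\theta_j-\eta_0$, and hence $\nu_i\le Ce^{-\eta_0s}\beta_j$. Also $\beta_j|\delta_j|\le C|\beta_j-\hat\beta_j|$. The displayed sum is thus $O(e^{-\eta_0s}\|\beta_{J_k}-\hat\beta\|)$.

The difference $\beta_j-\hat\beta_j$ equals the $j$th summand of $V_k$ minus $\hat\beta_j\delta_j$. Consequently $\Gamma_k\le\vartheta_1V_k-\sum_j\theta_j\hat\beta_j\delta_j$. By (3) and (4),

$$\max(\Gamma_k,V_k)\le C\big(\|\delta\|+e^{-\eta_0s}\big)(G+R_k)\qquad\text{whenever }\|\delta\|\le1.\tag{9}$$

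**Closing the induction.** Put $\omega=e^{-\vartheta_ks}W_k$. By (3), $\|\delta\|\le C\sqrt\omega$ whenever $\omega$ is small. Choose $\omega_0>0$ so that, for large $s$, the condition $\omega\le\omega_0$ makes (9) hold with a coefficient of $G+R_k$ at most $\min(1,\eta_0/2)$. Under this condition, (6) gives $W_k'\le(\vartheta_{k+1}+\eta_0/2)W_k+C_0$. Hence

$$\omega'\le-\tfrac12\eta_0\omega+C_0e^{-\vartheta_ks}.$$

At late times, the region $\omega\le\omega_0$ is therefore invariant, and $\omega$ decays exponentially in it.

By (8), $G+R_k=o(e^{\vartheta_ks})$ along some sequence of times tending to infinity. Along it, (4) gives $\delta\to0$, and (3) then gives $\omega\to0$. The region is thus entered. It follows that $\|\delta\|=O(e^{-\eta s})$, and (9) proves (7).

### A.3 Bounds on the remainders

For $k=L$, (6) and (7) give $W_L'\le Ce^{-\eta s}W_L+C_0$. Thus $W_L=O(s)$, proving (b). Together with the bounds on the $Y_k$, this gives $1+R_k\le Cse^{\vartheta_{k+1}s}$ for every $k\le L$.

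We have $\langle\beta_{J_k},z'\rangle\le-G+C(1+R_k)$. Applying (5) and (7), and then (7) again, gives

$$V_k'\le-G/2+Cse^{\vartheta_{k+1}s}\le-ce^{\eta s}V_k+Cse^{\vartheta_{k+1}s}.\tag{10}$$

A large multiple of $se^{(\vartheta_{k+1}-\eta)s}$ is a supersolution at late times. After decreasing $\eta$,

$$V_k=O(e^{(\vartheta_{k+1}-\eta)s}).\tag{11}$$

For $k=L$, integrating the first inequality of (10) gives $\int_s^{s+1}G=O(s)$. By (5),

$$\int_s^{s+1}\langle\beta_J,z'\rangle\ge-V_L(s)-\int_s^{s+1}\Gamma_L.$$

Equations (7) and (11) now prove (d).

### A.4 Convergence of the coefficients

We prove (a) on $B_k$, assuming it on $J_{k-1}$. By (11) and the bound on $R_k$,

$$Y_k=\sum_{j\in B_k}e^{z_j}+O(e^{-\eta s}).$$

Fix $s_1\ge s$ and put $\zeta=z(s_1)-z(s)$. Uniformly in $s_1$, (8) gives

$$\sum_{j\in B_k}e^{z_j(s)}(e^{\zeta_j}-1)\le Ce^{-\eta s}.\tag{12}$$

Using the decomposition of $\hat\beta$ at time $s$, set $b=e^{-\vartheta_ks}\sum_{i:\lambda_i=\vartheta_k}\nu_ib^i$. This vector is bounded, lies in $K_k$, and equals $e^{z_j(s)+\delta_j(s)}$ at each $j\in B_k$. We know that $\langle b,\zeta\rangle\ge0$ and that $\zeta_{J_k}$ is bounded. Moreover, $\zeta_{J_{k-1}}$ and $\delta(s)$ are $O(e^{-\eta s})$. Thus $\sum_{j\in B_k}e^{z_j(s)}\zeta_j\ge-Ce^{-\eta s}$. Subtracting from (12),

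$$\sum_{j\in B_k}e^{z_j(s)}(e^{\zeta_j}-1-\zeta_j)\le Ce^{-\eta s}.$$

The left side is at least $c\|\zeta_{B_k}\|^2$, which proves (a).

Finally, $e^{-\vartheta_1s}\beta$ converges to a nonzero vector supported on $B_1$. Hence $e^{-\vartheta_1s}G$ converges, and its limit is zero by (8). This proves (c). ∎

## B Passing from One Level to the Next

### B.1 Gibbs flows and their clocks

A *section* is a nonempty intersection of $\Delta(E)$ with an affine subspace. For positive weights $\pi$, let $H_\pi(q)=\sum_eq_e\log(q_e/\pi_e)$. On the simplex, this function is bounded and $\frac12$-Hölder. By Pinsker's inequality, it is $1$-strongly convex.

Given a section $Q$, a *Gibbs flow on $(Q,X)$* is a $C^1$ curve $u$ on $[0,\infty)$, with $\beta=e^u$, such that

$$u'=X^\top q,\qquad q(s)=\arg\min_{v\in Q}\big\{H_\pi(v)+\langle X\beta+\epsilon(s),v\rangle\big\},\qquad\|\epsilon(s)\|=O(e^{-\eta s}).\tag{13}$$

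Even if $\epsilon$ is only bounded, Lemma 6 applies with $P=X^\top Q$, provided $\theta_{\max}>0$.

Suppose a second clock $t\ge0$ satisfies $dt/ds\asymp e^{h(\beta)}$. For fixed $\tau>0$, Lemma 6(c) gives

$$c\tau\exp\big((\gamma-o(1))e^{\theta_{\max}(s-\tau)}\big)\le t\le Cs\exp\big((\gamma+o(1))e^{\theta_{\max}s}\big).$$

Since $\tau$ is arbitrary,

$$\log t\sim\gamma e^{\theta_{\max}s}\sim h(\beta).\tag{14}$$

### B.2 Proof of Theorem 2

Write $m_e=\langle x_e,\beta\rangle$. The convex loss $\mathcal L(\beta)=\sum_e\pi_e\ell(m_e)$ has gradient $-g$ and decreases along (1). For $b\ge0$, let $\mathrm{KL}(b\|\beta)=\sum_j(b_j\log(b_j/\beta_j)-b_j+\beta_j)\ge0$. Then

$$\tfrac d{dt}\mathrm{KL}(b\|\beta)=\langle\beta-b,g\rangle\le\mathcal L(b)-\mathcal L(\beta).$$

Thus $\lim_t\mathcal L(\beta)\le\inf_{b\ge0}\mathcal L(b)=0$, and every training margin tends to infinity.

Define $ds/dt=\sum_e\pi_er(m_e)$ and $u=\log\beta$. Then $du/ds=X^\top q$, where

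$$q_e\propto\pi_e\exp(-m_e-\epsilon_e),\qquad\epsilon_e=\log(1+e^{-m_e}).$$

We have $s\to\infty$, since otherwise $u$ would be bounded. This is (13) on the full simplex with bounded $\epsilon$, and $dt/ds\asymp e^{h(\beta)}$. A separating vector $b\ge0$ satisfies $\langle b,\theta\rangle>0$, so $\theta_{\max}>0$. Lemma 6(a,b) and (14) prove the theorem. ∎

By Lemma 6(c), $\epsilon_e\le e^{-h(\beta)}=O(e^{-s})$. Hence this curve is a Gibbs flow.

### B.3 Eliminating one level

**Lemma 7.** *Let $u$ be a Gibbs flow on $(Q,X)$, where $X\ge0$ and $0\notin X^\top Q$. Let $\theta,J,S,Q^+$ be the outputs of one stage of Section 3.3. Let $Z$ be the complement of $J$, and let $X^+$ consist of the columns in $Z$.*

*If $Q^+=\emptyset$, then $u_Z$ converges. Otherwise, $Q^+$ is a section and $0\notin(X^+)^\top Q^+$. In this case, there are a clock $\sigma(s)\to\infty$ and a Gibbs flow $\tilde u(\sigma)$ on $(Q^+,X^+)$ such that*

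$$\tilde u-u_Z\to0,\qquad ds/d\sigma\asymp\exp h^+(e^{\tilde u}),\qquad\text{where }h^+(y)=\min_{v\in Q^+}\langle X^+y,v\rangle.$$

**Replacing the faster pathways by constraints.** Put $y=\beta_Z$ and define

$$F=\{v\in Q:(X^\top v)_J=\theta_J\},\qquad f_y(v)=H_\pi(v)+\langle X^+y,v\rangle,\qquad q^\circ=\arg\min_Ff_y.$$

Strong convexity in (13) gives

$$\tfrac12\|q-q^\circ\|^2\le f_y(q^\circ)-f_y(q)-\langle\beta_J,u'-\theta\rangle+2\|\epsilon\|.\tag{15}$$

Split $[s,s+1]$ into equal intervals of length $\tau\asymp e^{-\eta s/2}$, with $\eta$ from Lemma 6(a). On each interval, the mean $\bar q$ of $q$ satisfies

$$\|(X^\top\bar q-\theta)_J\|=O(e^{-\eta s}/\tau)=O(\tau).$$

By Hoffman's bound, $\bar q$ is within $O(\tau)$ of $F$. By Lemma 6(b), $y=O(s)$, and $y$ varies by $O(s\tau)$ on the interval.

Freeze $y$ at one of its values there, apply Jensen's inequality, and replace $\bar q$ by its nearest point in $F$. This shows that the mean of $f_y(q^\circ)-f_y(q)$ is at most $C(\sqrt\tau+s\tau)$. Integrating (15) over $[s,s+1]$ and using Lemma 6(d) gives $\int_s^{s+1}\|q-q^\circ\|^2=O(e^{-\eta s})$. By Cauchy–Schwarz and summation, $\int_s^\infty\|q-q^\circ\|=O(e^{-\eta s})$.

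Define $\tilde u=u_Z+\int_s^\infty(X^+)^\top(q-q^\circ)$. Then

$$d\tilde u/ds=(X^+)^\top q^\circ,\qquad\|\tilde u-u_Z\|+\|e^{\tilde u}-y\|=O(e^{-\eta s}).\tag{16}$$

**The next section.** Since $X\ge0$ and $\theta_Z=0$, the rows in $S$ vanish on $Z$. Thus a point of $F$ has load $\theta$ exactly when it is supported on $S$. Call the set of these points $F_0$. If $Q^+=\emptyset$, then $F=F_0$, so $\tilde u$ is constant and $u_Z$ converges. Assume from now on that $Q^+\neq\emptyset$. The same characterization of $F_0$ shows that $0\notin(X^+)^\top Q^+$.

Let $T$ be the set of rows outside $S$ used by some point of $F$, and let $\alpha$ minimize $H_\pi$ on $F_0$. Entropy has infinite slope at zero, so $\operatorname{supp}\alpha=S$ and $\operatorname{supp}q^\circ=S\cup T$. Let $D=\operatorname{span}(F-F)$, with projection $D_T$ onto $\mathbb R^T$. Choose a linear map $\Lambda:\mathbb R^T\to\mathbb R^S$ such that $(\Lambda v,v)\in D$ for all $v\in D_T$. Then

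$$Q^+=D_T\cap\Delta(T).$$

Indeed, $v\in F$ implies $v_T=(v-\alpha)_T\in D_T$. Conversely, if $v\in D_T\cap\Delta(T)$, a small step from $\alpha$ along $(\Lambda v,v)$ stays in $F$. Hence $Q^+$ is a section.

**The conditional mixture has Gibbs form.** On the coordinates $S\cup T$, optimality of $q^\circ$ gives

$$\langle\log(q^\circ/\pi)+X^+y,\zeta\rangle=0\qquad(\zeta\in D).\tag{17}$$

Taking $\zeta=\alpha-q^\circ$ yields $\sum_{e\in S}\alpha_e\log(q_e^\circ/\pi_e)=f_y(q^\circ)\ge-C$. Each summand is bounded above, so $q_e^\circ\ge c$ on $S$. Define

$$\mu=q^\circ(T),\qquad\hat q=q_T^\circ/\mu,\qquad\xi=\Lambda^\top\log(q_S^\circ/\alpha),\qquad\log\pi^+=\log\pi_T-\Lambda^\top\log(\alpha/\pi_S).$$

The vector $\xi$ is bounded, and $\pi^+$ is constant. Outside $T$, extend them by zero and one, respectively. For $v\in Q^+$, substituting $\zeta=(\Lambda v,v)$ into (17) gives

$$H_{\pi^+}(v)+\langle X^+y+\xi,v\rangle=\mathrm{KL}(v\|\hat q)-\log\mu.$$

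Thus $\hat q$ minimizes the left side on $Q^+$, and $-\log\mu=h^+(y)+O(1)$.

Set $\sigma(s)=\int_0^s\mu$. If $\sigma$ were bounded, (16) would make $y$ bounded. Then $\mu\ge c$, a contradiction. Hence $\sigma\to\infty$. In this clock, $\tilde u$ satisfies the first two equations of (13) on $(Q^+,X^+)$, with the bounded error

$$\epsilon^+=\xi+X^+(y-e^{\tilde u}).$$

Also $ds/d\sigma=1/\mu\asymp\exp h^+(e^{\tilde u})$. Lemma 6(c), applied to $\tilde u$, gives $\mu=O(e^{-\sigma})$.

**The new error decays.** The vector $\zeta=q^\circ-\alpha-\mu(\Lambda\hat q,\hat q)$ lies in $D$ and is supported on $S$. Small steps from $\alpha$ along $\pm\zeta$ stay in $F_0$, so $\langle\log(\alpha/\pi_S),\zeta\rangle=0$. Subtracting this from (17) gives

$$c\|q_S^\circ-\alpha\|^2\le\langle\log(q_S^\circ/\alpha),q_S^\circ-\alpha\rangle=\mu\langle\xi,\hat q\rangle\le C\mu.$$

Therefore $\xi=O(e^{-\sigma/2})$. Since $\sigma\le s$, (16) gives $\epsilon^+=O(e^{-\eta\sigma})$. This proves Lemma 7. ∎

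### B.4 Proof of Theorem 3

Start with the Gibbs flow of Appendix B.2 and apply Lemma 7 repeatedly. Every load polytope is nonnegative and excludes zero, so every stage removes a pathway. When the procedure stops, the remaining logarithmic strengths converge.

Let $t_0=t$, and let $t_p$ be the clock of the $p$th Gibbs flow. Equation (14) gives

$$\log t_{p-1}\sim\gamma_p\exp(\theta_{\max}^pt_p).$$

Hence $t_p\sim(\log\log t_{p-1})/\theta_{\max}^p$, and induction gives $\log t_{p-1}\sim\log^{(2p-1)}t$. The $p$th flow differs from $\log\beta_{Z_p}$ by $o(1)$. For $j\in J^p$, Lemma 6(a) therefore yields

$$\beta_j\sim c\exp(\theta_j^pt_p)\sim c_j\big(\log^{(2p-1)}t\big)^{\theta_j^p/\theta_{\max}^p}.\qquad∎$$

## C Selection and the Comparison of Training Views

### C.1 Exact parameter dynamics

We recall the calculation of Anonymous (2027, Appendix B.2). Class symmetry preserves equality of the two channels. Write $\bar w_j=w_{j,1}+w_{j,2}$, and let $\tilde g$ be the sum in (1) formed with the actual loss weights. Differentiation gives $\dot a_j=\bar w_j\tilde g_j/2$ and $\dot{\bar w}_j=a_j\tilde g_j$. These equations preserve $\bar w_j=\sqrt2a_j>0$, so $\dot\beta_j=\sqrt2\beta_j\tilde g_j$. Absorbing $\sqrt2$ into the weights gives (1). Solutions exist for all time because $g$ is bounded.

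### C.2 Proof of Proposition 1

In a conflict-free population, all strengths and margins are positive and nondecreasing. Each group is therefore admitted at most once and never leaves.

Now consider Pseudo-Labeling on any population. Call the interval between two refreshes a round. Let $\mathcal E(\beta)$ be the labeled loss plus the weighted sum of $\ell(\max(|\langle x,\beta\rangle|,\kappa))$ over unlabeled groups. Let $\mathcal E_k$ be the training loss of round $k$ plus the weighted constant $\ell(\kappa)$ for each rejected group. Then $\mathcal E_k\ge\mathcal E\ge0$, with equality between $\mathcal E_k$ and $\mathcal E$ at the start of the round.

Within that round, $\mathcal D=\sum_j\beta_jg_j^2$ equals $-\dot{\mathcal E}_k$. Hence $\int_0^\infty\mathcal D<\infty$. Convexity of $\mathcal E_k$ also gives

$$\dot{\mathcal D}=\sum_j\beta_jg_j^3-2\dot\beta^\top\nabla^2\mathcal E_k\,\dot\beta\le C\mathcal D.$$

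The value of $\mathcal D$ at the end of a round is therefore at most a constant times its integral over that round. These values tend to zero.

At the start of a round, let $U=\{j:\beta_j\ge\kappa/(2\max_x\|x\|)\}$, with the maximum taken over profiles. The vector $\beta_U$ gives every selected row margin at least $\kappa/2$. Only finitely many pairs of $U$ and a set of selected rows can occur. For each pair, fix one vector $b\ge0$ supported on $U$ with this margin property.

Throughout the round, $\beta_j\ge c$ on $U$, because $g$ is bounded. Labeled rows are nonnegative, so

$$\frac\kappa2\sum_{e\text{ selected}}\pi_er(m_e)\le\langle b,g\rangle\le C\sqrt{\mathcal D}.$$

At the end of every sufficiently late round, all selected rows thus have margin above $\kappa$. They remain selected with the same labels. The selection is eventually increasing, and hence eventually constant. In all cases, the strength vector at a late refresh gives every final row a positive margin. ∎

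### C.3 Proof of Corollary 5

First restrict to the graph formed by the final training rows and their endpoints. Take edge weights attaining its nucleolus, and rescale them so that the largest load is one. Write $\rho_j$ for the resulting loads. They have two properties.

1. *Every edge has an endpoint of load one.* Otherwise, adding weight to that edge and renormalizing would lower the maximum load.
2. *If $ik$ has positive weight and $ij$ is an edge, then $\rho_j\ge\rho_k$.* Otherwise, moving a little weight from $ik$ to $ij$ would be a lexicographic improvement.

Let $\rho=\min_j\rho_j$. Every independent set $I$ satisfies

$$\rho|I|\le\sum_{j\in I}\rho_j\le\sum_{i\in N(I)}\rho_i\le|N(I)|.\tag{18}$$

If $\rho=1$, all ratios are at least one and all loads equal one. Suppose $\rho<1$, and take $I=\{j:\rho_j=\rho\}$. By property 1, $I$ is independent and its neighbors have load one. By property 2, every edge of positive weight at such a neighbor ends in $I$. Equality therefore holds in (18), so $\rho$ is the minimum ratio.

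For any minimizing set $I$, equality in (18) forces load $\rho$ on $I$ and load one on $N(I)$. It also forces zero weight between $I\cup N(I)$ and the other vertices. Deleting these two sets preserves the remaining loads and both properties. This proves the stated procedure.

The first minimum ratio is positive because there are no isolated vertices. By Theorem 2, every endpoint of a final training edge diverges, so every edge incident to it is selected. Connectivity shows that all edges are selected. Finally, the load of every mixture has coordinate sum two. A constant load vector is thus the nucleolus whenever it is feasible, which happens exactly when a fractional perfect matching exists. ∎

### C.4 Proof of Corollary 4

**FixMatch.** Labeled margins diverge by Appendix B.2, so labeled groups are eventually selected. Let $U$ be the set of pathways in finally selected groups. All training rows are supported on $U$ and have coordinate sum at least one. Masking supplies every unit vector on $U$. The nucleolus is therefore $1/|U|$ on $U$, and all these pathways diverge.

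Every group meeting $U$ is then selected, so connectivity gives $U=[n]$. Here $h(\beta)=\min_j\beta_j$, while $\langle\beta,\theta\rangle$ is the mean strength. Lemma 6(c) and (14) show that both are asymptotic to $\log t$. The same must hold for every $\beta_j$.

**Pseudo-Labeling.** Write $\rho=a/b$ with integers $1\le a\le b$. For $p=1$, apply Corollary 5 to the complete bipartite graph $K_{a,b}$.

For $p\ge2$, add pathways $1,\dots,p-1$ to the vertices of $K_{a,b}$. Use the groups $\{1,\dots,k\}$ for $1\le k<p$, together with $\{1,\dots,p-1\}\cup e$ for every edge $e$. Label the group $\{1\}$. Then $\beta_1\to\infty$, so every group is eventually selected with its correct label.

At stage $k<p$, every mixture has load one on pathway $k$. Only the row $\{1,\dots,k\}$ has zero load on all other remaining pathways. The stage therefore removes this pathway and this row, and (2) is the full simplex on the remaining rows.

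At stage $p$, the loads sum to one on each side of $K_{a,b}$. The uniform mixture makes them constant on each side, so the nucleolus has values $1/a$ and $1/b$. Theorem 3 gives level $p$ and exponent $a/b$ on the side with $b$ vertices. ∎
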